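\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{result}{Result}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}
\title{\bf Linear Regression: How Many Clusters per Superblock\\ Does a Test of Parameter Stability Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how many clusters each superblock must contain for the stability of $k$ regression coefficients to be tested as well as if the error covariances were known. The answer is $k+4$. We construct a test that keeps its level in finite samples, for any number $D$ of superblocks, any cluster sizes and any within-cluster dependence, provided the cluster estimates have symmetric errors. With $k+4$ clusters per superblock it attains the known-covariance detection boundary up to a constant. For normal errors we also find the exact order of the loss when there are fewer clusters. The signal required is multiplied by $\log D$ with $k+3$ clusters, by $D^{1/8}$ with $k+2$, and by $D^{1/4}$ with $k+1$. With $k$ or fewer, no signal guarantees detection. If symmetry is replaced by moment conditions, the number of clusters needed per superblock is of exact order $\log D$.
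\end{abstract}

\noindent{\bf Key Words:} Cluster dependence, random coefficients, homogeneity test, estimated weights, minimax testing.

\medskip
\noindent{\bf JEL Classification: C01, C12, C21}

\section{Introduction}

Clusters of households or firms are usually nested in larger units such as districts and states. Before fitting one regression to the whole sample, a researcher would like to know whether these units share the same coefficients. \citet{dey} call the units \emph{superblocks} and propose a test that allows dependence within clusters. They estimate the regression in each cluster, average the estimates in each superblock, and sum the squared studentized deviations of the $D$ averages. Their limit theorem requires $D/P\to0$, where $P$ is the smallest number of clusters in a superblock. The restriction matters: at $P=25$ and $D=100$ they report a null rejection rate of $0.396$ at nominal level $0.05$.

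The difficulty lies in the estimated inverse-variance weights, and it is shared by the homogeneity tests of \citet{cochran} and \citet{swamy}. \citet{py} and \citet{gw} let the number of groups grow, but require the group sizes to diverge as well. Tests with non-random weights can be used with small groups \citep{ap,kul}, at the cost of ignoring unknown differences in precision. Two examples show why neither route is satisfactory for clustered data.

\textit{Example 1}: The expenditure survey studied by \citet{dey} has 14,491 clusters in 29 states. Since $DP$ cannot exceed the number of clusters, any partition into more than 120 superblocks has $D>P$. The condition $D/P\to0$ therefore confines the test to the top of the hierarchy.

\textit{Example 2}: Let all clusters have size $N$. Suppose that dependence is weak in an unknown half of the superblocks, so that cluster estimates there have variance of order $1/N$. In the other half it is strong, and their variance is of order one. With known variances, a coefficient variance of order $1/(NP\sqrt D)$ can be detected. An unweighted sum of squares needs a coefficient variance $N$ times larger.

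In this paper we ask how large $P$ must be for a valid test to detect what could be detected with known variances. We measure the strength of an alternative by a quantity $\rho$ for which the known-variance detection boundary is $\rho\asymp1$. For normal errors with unknown covariances, the smallest $\rho$ that guarantees detection turns out to have the following exact order.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Clusters per superblock & $P\le k$ & $P=k+1$ & $P=k+2$ & $P=k+3$ & $P\ge k+4$\\
\hline
Signal required & none suffices & $D^{1/4}$ & $D^{1/8}$ & $\log D$ & $1$\\
\hline
\end{tabular}
\end{center}
One construction attains all four rates. Its level, and its power when $P\ge k+4$, are guaranteed for all symmetric errors. Thus six clusters per superblock suffice for a regression with an intercept and a slope, however many superblocks there are, and five do not. Without symmetry, but with bounded kurtosis and comparable covariances inside each superblock, $P$ of order $\log D$ is necessary and sufficient.

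The threshold has a heuristic explanation. A superblock may be precise in only one unknown direction, and $k-1$ clusters are used up in finding it. This leaves $m=P-k+1$ scalar replicates. If their noise is $\sigma$ times the scale of the instability, the superblock contributes $\sigma^{-4}$ to the signal, and it looks precise by accident with probability of order $\sigma^{-m}$. The accidents are negligible when $m>4$.

Several earlier ideas enter the argument. Sign-change tests for cluster estimates are studied by \citet{crs}. \citet{cai} applies them to the closely related problem of testing the level of clustering, for which see also \citet{im} and \citet{mnw}. Like \citet{cai} and \citet{dufour}, we maximize a $p$-value over a nuisance parameter. Weighting by residuals about a hypothesized mean goes back to \citet{ns}, and \citet{cc} study how many replicates estimated weights require. For estimating a common mean, \citet{cv} match the known-variance rate up to logarithms from spherical bivariate observations; see also \citet{hss}. Hiding precise observations among noisy ones is the lower-bound device of \citet{ly}. A critical dimension of four also appears in loss estimation \citep{johnstone}. To our knowledge, the thresholds and rates above, and the kernel that attains them, are new.

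Section \ref{sec:model} gives the model, the test, and its level and power. Section \ref{sec:number} shows how many clusters are required. Section \ref{sec:concl} concludes, and the Appendix contains the proofs.

\section{Model with Superblock-Specific Coefficients}\label{sec:model}

The clusters are partitioned into superblocks $\mathcal S_1,\dots,\mathcal S_D$, with $D\ge3$. Superblock $l$ has $P_l$ clusters, and $P=\min_lP_l$. The model is
\begin{equation}\label{eq:model}
Y_g=X_g(\beta+u_l)+\epsilon_g,\qquad g\in\mathcal S_l,
\end{equation}
where $X_g$ is $N_g\times k$ and $\beta$ is unknown. All statements are conditional on the regressors. We write $A\preceq B$ if $B-A$ is positive semi-definite, and $A\succ0$ if $A$ is positive definite.

\begin{assumption}\label{a:err}
Each $X_g$ has rank $k$. The vectors $\epsilon_g$ are independent, with mean zero and positive definite covariance matrices $\Omega_g$.
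\end{assumption}

No other restriction is placed on $N_g$ or $\Omega_g$. Dependence may be strong in some clusters and weak in others.

\begin{assumption}\label{a:u}
Under $H_0$, $u_l=0$ for all $l$. Under $H_1$, the $u_l$ are independent of each other and of the errors, with mean zero, variance $\Delta\succ0$ and $\E(u_l'\Delta^{-1}u_l)^2\le\kappa$. Here $\kappa\ge\max\{6,k(k+2)\}$ is a fixed constant.
\end{assumption}

Normal $u_l$ satisfy the moment bound. Assumptions \ref{a:err} and \ref{a:u} are maintained throughout. The cluster estimates are
\[
\hat\beta_g=(X_g'X_g)^{-1}X_g'Y_g=\beta+u_l+e_g,\qquad e_g=(X_g'X_g)^{-1}X_g'\epsilon_g .
\]
Let $\Sigma_g=\operatorname{Var}(e_g)$. Under $H_0$, the superblock average $\tilde\beta_l=P_l^{-1}\sum_{g\in\mathcal S_l}\hat\beta_g$ has variance $V_l=P_l^{-2}\sum_{g\in\mathcal S_l}\Sigma_g$.

\begin{definition}
The \textbf{signal} of an alternative is
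\[
\rho=\sum_{l=1}^D\min\left\{1,\ \lambda_{\max}(V_l^{-1}\Delta)\right\}^2 .
\]
\end{definition}

Fix error probabilities $\alpha,\gamma>0$ with $\alpha+\gamma<1$. The next result explains the choice of $\rho$.

\begin{result}\label{res:known}
Suppose that the $e_g$ and $u_l$ are normal and the $\Sigma_g$ are known.

(i) For every $P\ge1$ there is a level-$\alpha$ test with power at least $1-\gamma$ whenever $\rho\ge C$, where $C$ depends only on $(k,\alpha,\gamma)$.

(ii) If $\Sigma_g$ is constant within each superblock and $\rho<1$, every level-$\alpha$ test based on the cluster estimates has power at most $\alpha+\sqrt{k\rho/8}$.
\end{result}

\subsection{The Proposed Test}

Suppose that $P\ge k+1$. Put $m=\min\{P-k+1,5\}$ and $p=m+k-1$, and let
\begin{equation}\label{eq:r}
r=D^{1/4},\quad D^{1/8},\quad \log D,\quad 1\qquad\text{for } m=2,\ 3,\ 4,\ 5\text{ respectively.}
\end{equation}
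Divide each superblock, without reference to the outcomes, into $p$ groups whose sizes differ by at most one. Let $B_l$ be the $p\times k$ matrix whose rows are the group averages of the $\hat\beta_g'$. Then $B_l=\one(\beta+u_l)'+E_l$, where $E_l$ has independent rows. Each group has at least $P_l/(2p)$ members, so
\begin{equation}\label{eq:EE}
\E[E_l'E_l]\preceq4p^2V_l .
\end{equation}

We first define a kernel for scalar replicates. For $z\in\R^m$, let $z_{-i}$ be $z$ without its $i$th coordinate and let $\omega(z)=(1+\|z\|^2)^{-2}$. For $i\ne j$ set
\begin{equation}\label{eq:phiij}
\phi_{ij}(z)=z_iz_j\iint_{0<t<s<1}\frac{t^{m-2}\,ds\,dt}{\left(1+s^2z_i^2+t^2\|z_{-i}\|^2\right)^2},
\end{equation}
and, summing over ordered pairs,
\[
\phi(z)=\sum_{i\ne j}\left\{r^{-2}\phi_{ij}(z)+\ind\{m\le4\}\,r^{-1}z_iz_j\,\omega(z)\right\}.
\]
The kernel averages to zero over sign changes of the coordinates. It is designed so that $\sum_{i\ne j}\partial_i\partial_j\phi_{ij}=\omega$, which makes it respond to a small common shift in proportion to the apparent precision $\omega$.

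We next pass to $k$ dimensions. Let $Z$ be a $p\times k$ matrix and let $H\succ0$ be a trial scale. For a set $J$ of $k-1$ row indices, $Z_J$ denotes those rows and $Z_{J^c}$ the other $m$ rows. Let $\mu_{Z,J}$ be the law of $v=(H+Z_J'Z_J)^{-1/2}\xi$, with $\xi$ uniform on the unit sphere of $\R^k$. Define
\[
\Phi(Z,H)=\sum_{|J|=k-1}\int (v'Hv)\,\phi(Z_{J^c}v)\,d\mu_{Z,J}(v),\qquad
w(Z,H)=\max_{v\ne0}\frac{v'Hv}{v'Hv+\|Zv\|^2}.
\]
The rows in $J$ select a direction in which the superblock appears precise, and the kernel is applied to the other rows in that direction. When $k=1$, $J$ is empty.

Finally, let $\psi(x)=r^{-2}x^2+\ind\{m=3\}\,r^{-4}x+D^{-1}$. For a candidate value $b$ of $\beta$, define
\begin{equation}\label{eq:T}
T(b)=\sup_{H\succ0}\ \frac{\sum_{l=1}^D\Phi(B_l-\one b',H)}{\left[\sum_{l=1}^D\psi\big(w(B_l-\one b',H)\big)\right]^{3/4}} .
\end{equation}
Let $T^*(b)$ be the same statistic after every row of every $B_l-\one b'$ has been multiplied by an independent random sign. Let $\hat p(b)$ be the probability, given the data, that $T^*(b)\ge T(b)$. The proposed test is to
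\begin{equation}\label{eq:test}
\text{reject } H_0\quad\text{if}\quad \sup_{b\in\R^k}\hat p(b)\le\alpha .
\end{equation}
It uses no knowledge of $\beta$, $\Delta$, $\kappa$ or the $\Omega_g$.

\subsection{Level and Power}

\begin{assumption}\label{a:sym}
For every $g$, $e_g$ and $-e_g$ have the same distribution.
\end{assumption}

This holds whenever $\epsilon_g$ and $-\epsilon_g$ have the same distribution. The distributions may differ from cluster to cluster and need not have densities.

\begin{theorem}\label{thm:level}
Under Assumption \ref{a:sym}, for every $D$ and every $P\ge k+1$, the test \eqref{eq:test} has level at most $\alpha$.
\end{theorem}

\begin{theorem}\label{thm:power}
There is a constant $C$, depending only on $(k,\kappa,\alpha,\gamma)$, with the following property. Under Assumption \ref{a:sym}, if $P\ge k+4$ and $\rho\ge C$, the test \eqref{eq:test} rejects with probability at least $1-\gamma$.
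\end{theorem}

Both theorems and Result \ref{res:known} are proved in the Appendix. The constant in Theorem \ref{thm:power} does not involve $D$, the $P_l$, the cluster sizes, or the eigenvalues of any covariance matrix.

\begin{remark}
The coefficients need not be stable within a superblock. An independent symmetric cluster-specific coefficient, multiplied by $X_g$, can be absorbed into $\epsilon_g$.
\end{remark}

\section{The Number of Clusters Required}\label{sec:number}

\subsection{Normal Errors}

In this subsection $P_l=P$ for all $l$, the $\epsilon_g$ and $u_l$ are normal, and $\beta$, $\Delta$ and the $\Omega_g$ are unknown. The regressors are fixed and arbitrary. Tests may use all the individual observations.

\begin{definition}
The \textbf{critical signal} $\rho^*(D,P)$ is the infimum of those $t>0$ for which some test has level at most $\alpha$ under every null distribution and power at least $1-\gamma$ against every alternative with $\rho\ge t$.
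\end{definition}

Since $\rho\le D$, we always have $\rho^*\le D$.

\begin{theorem}\label{thm:normal}
(i) There are positive constants $c,C,D_0$, depending only on $(k,\alpha,\gamma)$, such that for $D\ge D_0$ and $P\ge k+1$,
\[
c\,r\le\rho^*(D,P)\le C\,r,\qquad
r=\begin{cases}
D^{1/4},&P=k+1,\\
D^{1/8},&P=k+2,\\
\log D,&P=k+3,\\
1,&P\ge k+4 .
\end{cases}
\]
The test \eqref{eq:test} attains the upper bound. The lower bound holds even if $\beta$ is known and $\Sigma_g$ is constant within each superblock.

(ii) If $P\le k$, then for every level-$\alpha$ test the infimum of the power over alternatives with $\rho=D$ is at most $\alpha$.
\end{theorem}

The proof appears in the Appendix. With known covariances the critical signal is bounded for every $P$, by Result \ref{res:known}. The factor $r$ is therefore the price of not knowing them.

\subsection{Errors Without Symmetry}

We now replace Assumption \ref{a:sym} by moment conditions.

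\begin{assumption}\label{a:mom}
For all $g$ and all $v\in\R^k$, $\E(v'e_g)^4\le\kappa(v'\Sigma_gv)^2$. If $g$ and $g_1$ belong to the same superblock, then $\Sigma_g\preceq\kappa\Sigma_{g_1}$.
\end{assumption}

Covariances in different superblocks remain unrelated.

\begin{theorem}\label{thm:moment}
In the model defined by Assumptions \ref{a:err}, \ref{a:u} and \ref{a:mom}, the following hold with positive constants $c,C$ that depend only on $(k,\kappa,\alpha,\gamma)$.

(i) If $P\ge C\log D$, there is a level-$\alpha$ test with power at least $1-\gamma$ whenever $\rho\ge C$.

(ii) If $P_l=P$ for all $l$ and $D2^{-P}\ge C$, every level-$\alpha$ test has power below $1-\gamma$ against some alternative with $\rho\ge c\sqrt{D2^{-P}}$.
\end{theorem}

The proof is again deferred to the Appendix. By part (ii), the known-covariance boundary cannot be attained in this model unless $P\ge\log_2D-O(1)$. In particular, the symmetry assumption in Theorem \ref{thm:power} cannot simply be dropped.

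\section{Conclusion}\label{sec:concl}

Testing parameter stability does not require the number of clusters per superblock to grow with the number of superblocks. With symmetric errors, $k+4$ clusters give a test of guaranteed level that attains the known-covariance detection boundary. With fewer clusters no test does so, and for normal errors we have found the order of the loss in every case.

The results concern orders of magnitude. The constants have not been optimized, and we report no simulations. The test may be conservative, and computing it involves non-convex searches over $b$ and $H$, whose dimensions depend only on $k$. The benchmark $\rho$ is based on superblock averages, so it does not reflect gains from reweighting very unequal clusters inside one superblock. Sharp constants, fast algorithms and growing $k$ remain open.

\section{Appendix}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k$ and $\kappa$ and may change from line to line. The function $\psi$ is increasing, is at most $3$ on $[0,1]$, and satisfies
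\begin{equation}\label{eq:psi}
\psi(tx)\le t^2\psi(x)\qquad(t\ge1,\ x\ge0).
\end{equation}
The definition of $w(Z,H)$ applies to any matrix $Z$ with $k$ columns.

\begin{lemma}\label{lem:w}
(i) $w(Z,H)$ is increasing and subadditive in $H$.

(ii) If $\delta\delta'\preceq\eta^2H$, $Z$ has $p$ rows and $\tilde Z=Z+\one\delta'$, then each of $H+Z'Z$ and $H+\tilde Z'\tilde Z$ is at most $(1+\sqrt p\,\eta)^2$ times the other. In particular, $w(\tilde Z,H)\le(1+\sqrt p\,\eta)^2w(Z,H)$.

(iii) If $\E[Z'Z]\preceq KV$ and $a=\min\{1,\lambda_{\max}(V^{-1}H)\}$, then $w(Z,H)\ge a/(1+2K)$ with probability at least $1/2$.

(iv) Every non-empty bounded family $\mathcal H$ of positive definite matrices contains $H_1,\dots,H_k$ such that $H\preceq4k^2\sum_iH_i$ for all $H\in\mathcal H$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:w}}

Part (i) holds because $x\mapsto x/(x+y)$ is increasing and subadditive for each $y\ge0$. For (ii), the norms $(v'Hv+\|Zv\|^2)^{1/2}$ and $(v'Hv+\|\tilde Zv\|^2)^{1/2}$ differ by at most $\sqrt p\,|\delta'v|\le\sqrt p\,\eta(v'Hv)^{1/2}$. For (iii), take $v\ne0$ with $v'Hv\ge a\,v'Vv$ and apply Markov's inequality to $\|Zv\|^2$.

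For (iv), let $\mathcal K$ be the set of $x$ such that $xx'\preceq H$ for some $H\in\mathcal H$. Choose $x_1,\dots,x_k\in\mathcal K$ whose absolute determinant is at least half the supremum over all such choices, and choose $H_i\in\mathcal H$ with $x_ix_i'\preceq H_i$. By Cramer's rule, every $x\in\mathcal K$ equals $\sum_ic_ix_i$ with $|c_i|\le2$. Hence $xx'\preceq4k\sum_iH_i$. By the spectral theorem, every $H\in\mathcal H$ is a sum of $k$ such matrices $xx'$. \qed

\medskip
Write $\int\cdot\,d\mu_Z$ for $\sum_J\int\cdot\,d\mu_{Z,J}$. For $v$ on the ellipsoid $v'(H+Z_J'Z_J)v=1$, which supports $\mu_{Z,J}$, put
\[
h=v'Hv,\qquad q=(1+\|Z_{J^c}v\|^2)^{-1}.
\]

\begin{lemma}\label{lem:ell}
Let $w=w(Z,H)$.

(i) Always $h\le1$ and $hq\le w$, and $\int h^2\,d\mu_{Z,J}\ge k^{-2}$ for every $J$.

(ii) For some $J$, $q\ge cw$ on the whole ellipsoid. Consequently $\int h^2q^j\,d\mu_Z\ge cw^j$ for $j=1,2$.

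(iii) Let $\tilde Z=Z+\one\delta'$ with $\delta\delta'\preceq H$. Radial projection from the ellipsoid of $(\tilde Z,J)$ onto that of $(Z,J)$ multiplies each vector by a factor in $[c,C]$. It carries $\mu_{\tilde Z,J}$ to a measure that is at least $c\,\mu_{Z,J}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:ell}}

A linear change of variable reduces the lemma to $H=I$. Put $A=I+Z_J'Z_J$.

(i) On the ellipsoid, $h\le1$ and $hq=h/(h+\|Zv\|^2)\le w$. Since $Z_J$ has only $k-1$ rows, $A$ has an eigenvalue equal to one. Thus $\int h\,d\mu_{Z,J}=\operatorname{tr}(A^{-1})/k\ge1/k$, and Jensen's inequality applies.

(ii) Let $\lambda$ be the smallest eigenvalue of $Z'Z$, with unit eigenvector $x$, so that $w=1/(1+\lambda)$. Write row $i$ of $Z$ as $y_i+t_ix$, where $y_i\perp x$ and $|t_i|\le\sqrt\lambda$. The $y_i$ span a space of dimension at most $k-1$. Choose among them a basis of maximal volume, and extend its index set to a set $J$ of size $k-1$. By Cramer's rule, $y_i=\sum_{j\in J}c_{ij}y_j$ with $|c_{ij}|\le1$. Therefore
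\[
(Zv)_i=\sum_{j\in J}c_{ij}(Zv)_j+\Big(t_i-\sum_{j\in J}c_{ij}t_j\Big)x'v .
\]
On the ellipsoid, $\|v\|\le1$ and $\|Z_Jv\|\le1$. Hence $|(Zv)_i|\le k(1+\sqrt\lambda)$, which gives $q\ge cw$. The integral bound follows from (i).

(iii) Let $\tilde A=I+\tilde Z_J'\tilde Z_J$. The argument for Lemma \ref{lem:w}(ii), applied to the rows in $J$, gives $cA\preceq\tilde A\preceq CA$. This bounds the factor. The projected measure has the angular normal density $\det(A^{-1}\tilde A)^{1/2}(v'\tilde Av)^{-k/2}$ with respect to $\mu_{Z,J}$, and this density is at least $c$. \qed

\begin{lemma}\label{lem:scalar}
Let $\ell_2(x)=1$, $\ell_3(x)=\sqrt x$, $\ell_4(x)=x\log(e/x)$ and $\ell_5(x)=x$. Let $\theta\in\R$, and let $\zeta\in\R^m$ have independent symmetric coordinates.

(i) $\sum_{i\ne j}\partial_i\partial_j\phi_{ij}=\omega$.

(ii) $|\phi_{ij}(z)|\le C\ell_m\big((1+\|z\|^2)^{-1}\big)$.

(iii) If $m=5$, then
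\[
\E\phi(\zeta+\theta\one)\ge\left(\tfrac12\theta^2-C\theta^4\right)\E(1+\theta^2+\|\zeta\|^2)^{-2}.
\]

(iv) If $m\le4$ and $\zeta$ is normal, then
\[
\E\phi(\zeta+\theta\one)\ge\theta^2\left\{r^{-2}\,\E(1+m\theta^2+\|\zeta\|^2)^{-2}+r^{-1}(1+m\theta^2+3\E\|\zeta\|^2)^{-2}\right\}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:scalar}}

(i) For smooth $f$ on $\R^n$, the vector field $x\int_0^1s^{n-1}f(sx)\,ds$ has divergence $\int_0^1\frac{d}{ds}\{s^nf(sx)\}\,ds=f(x)$. Put
\[
f_0(z)=\int_0^1s^{m-1}\omega(sz)\,ds,\qquad f_i(z)=\int_0^1\tau^{m-2}f_0(z_i,\tau z_{-i})\,d\tau .
\]
Then $\sum_{j\ne i}\partial_j(z_jf_i)=f_0$ for each $i$, and $\sum_i\partial_i(z_if_0)=\omega$. The substitution $t=s\tau$ shows that $z_iz_jf_i=\phi_{ij}$, which proves (i). The same proof works for any smooth function in place of $\omega$, with
\begin{equation}\label{eq:general}
\phi_{ij}(z)=z_iz_j\iint_{0<t<s<1}t^{m-2}\,\omega(sz_i,tz_{-i})\,ds\,dt .
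\end{equation}

(ii) Let $R=\|z\|$. For $s\ge t$,
\[
1+s^2z_i^2+t^2\|z_{-i}\|^2\ge1+t^2R^2+(s-t)^2z_i^2 .
\]
Integrating first over $s$ gives
\[
|\phi_{ij}(z)|\le R\int_0^1\frac{t^{m-2}\,dt}{(1+t^2R^2)^{3/2}}=R^{2-m}\int_0^R\frac{x^{m-2}\,dx}{(1+x^2)^{3/2}} .
\]
This is bounded for $R\le1$. For large $R$ it has order $1$, $R^{-1}$, $R^{-2}\log R$ and $R^{-2}$ when $m=2,3,4,5$ respectively.

(iii) Here $\phi=\sum_{i\ne j}\phi_{ij}$. With $f(x)=x_ix_j\omega(x)$ we have $\phi_{ij}(z)=\iint s^{-1}t^2f(sz_i,tz_{-i})\,ds\,dt$. The third derivatives of $f$ are bounded by $C(1+\|x\|^2)^{-5/2}$. Applying $\partial_i\partial_j$ produces a factor $st$, and one more derivative produces a factor at most one. Hence
\begin{equation}\label{eq:third}
\|\nabla\partial_i\partial_j\phi_{ij}(z)\|\le C\int_0^1\frac{t^3\,dt}{(1+t^2\|z\|^2)^{5/2}}\le C\omega(z).
\end{equation}

By symmetry it suffices to treat $\zeta=(\varepsilon_1z_1,\dots,\varepsilon_5z_5)$, where $z$ is fixed and $\varepsilon$ is a vector of independent random signs. The function $\phi_{ij}$ is odd in $z_i$ and $z_j$ and even in the other coordinates. Therefore
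\[
\E\phi_{ij}(\zeta+\theta\one)=\E\left[\varepsilon_i\varepsilon_j\phi_{ij}(z+\theta\varepsilon)\right]=\theta^2\,\E\,\partial_i\partial_j\phi_{ij}(z+\theta\xi),
\]
where $\xi$ is $\varepsilon$ with coordinates $i$ and $j$ replaced by independent uniform variables on $[-1,1]$.

Suppose that $|\theta|\le(1+\|z\|)/5$. Then $\|\theta\xi\|\le(1+\|z\|)/2$, so $\omega\le C\omega(z)$ on the segment from $z$ to $z+\theta\xi$. By (i) and \eqref{eq:third},
\[
\E\phi(\zeta+\theta\one)\ge(\theta^2-C|\theta|^3)\,\omega(z)\ge\left(\tfrac12\theta^2-C\theta^4\right)\omega(z).
\]
In this range $1\le\omega(z)(1+\theta^2+\|z\|^2)^2\le C$, and the claim follows. If instead $|\theta|>(1+\|z\|)/5$, then $\theta^2\le25\theta^4$ and $\theta^4(1+\theta^2+\|z\|^2)^{-2}\ge26^{-2}$. Since $\phi$ is bounded by (ii), the claim holds after increasing $C$.

(iv) Let $\sigma_n^2=\E\zeta_n^2$ and $f(z)=z_iz_j\exp(-\sum_na_nz_n^2)$, where $0\le a_n\le x$. Put $d_n=1+2a_n\sigma_n^2$. Direct integration gives
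\[
\E\,\partial_i\partial_jf(\zeta)=\frac1{d_id_j}\prod_nd_n^{-1/2},\qquad
\E f(\zeta+\theta\one)=\theta^2\exp\Big(-\theta^2\sum_n\frac{a_n}{d_n}\Big)\,\E\,\partial_i\partial_jf(\zeta).
\]
It follows that
\begin{equation}\label{eq:gauss}
\E f(\zeta+\theta\one)\ge\theta^2e^{-mx\theta^2}\,\E\,\partial_i\partial_jf(\zeta)\ge\theta^2\exp\left\{-x(m\theta^2+3\E\|\zeta\|^2)\right\}.
\end{equation}
Now $\omega=\int_0^\infty xe^{-x}\omega_x\,dx$, where $\omega_x(z)=e^{-x\|z\|^2}$. The kernels \eqref{eq:general} built from $\omega_x$ are positive mixtures of such functions $f$. By the first inequality in \eqref{eq:gauss} and by (i) applied to $\omega_x$, their sum has expectation at least $\theta^2e^{-mx\theta^2}\E\omega_x(\zeta)$. Integrating against $xe^{-x}$ gives the first term. The second term follows from the last bound in \eqref{eq:gauss}, applied to $z_iz_j\omega_x(z)$ and integrated in the same way. \qed

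\medskip
From now on, \emph{Case S} means that $m=5$ and Assumption \ref{a:sym} holds. \emph{Case N} means that $m\le4$ and the $e_g$ are normal.

\begin{lemma}\label{lem:Phi}
(i) For all $Z$ and $H$, $\Phi(Z,H)^2\le C\psi(w(Z,H))$. The average of $\Phi(Z,H)$ over all sign changes of the rows of $Z$ is zero.

(ii) There is $M=M(k,\kappa)\ge1$ such that, in Case S and in Case N, for every $d\in\R^k$ and $H_d=M(\Delta+dd')$,
\[
\E\Phi\big(E_l+\one(u_l+d)',H_d\big)\ge c\left[r^{-2}\,\E w(E_l,H_d)^2+r^{-1}\min\{1,\lambda_{\max}(V_l^{-1}\Delta)\}^2\right].
\]

(iii) In both cases, for every $H\succ0$,
\[
\sum_l\E\psi(w(E_l,H))\le C\Big(1+r^{-2}\sum_l\E w(E_l,H)^2\Big).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:Phi}}

(i) Each $\ell_m$ is non-negative, non-decreasing and concave on $[0,1]$. Hence $h\ell_m(q)\le\ell_m(hq)\le\ell_m(w)$ by Lemma \ref{lem:ell}(i). Lemma \ref{lem:scalar}(ii) gives
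\[
|\Phi|\le C\{r^{-2}\ell_m(w)+r^{-1}w\}.
\]
The bound is immediate for $m=3$ and $m=5$. For $m=2$, use $r^{-4}=D^{-1}$. For $m=4$, the cases $w\ge1/D$ and $w<1/D$ give $\ell_4(w)\le C(rw+D^{-1/2})$. Finally, sign changes leave every $\mu_{Z,J}$ unchanged, and $\phi$ averages to zero over them.

(ii) Drop the subscripts $l$ and $d$. Put
\[
\delta=u+d,\qquad Z=E+\one\delta',\qquad w=w(E,H),\qquad a=\min\{1,\lambda_{\max}(V^{-1}H)\},
\]
and $\eta^2=(1+u'\Delta^{-1}u)/M$. By the Cauchy--Schwarz inequality and Assumption \ref{a:u},
\begin{equation}\label{eq:eta}
\delta\delta'\preceq\eta^2H,\qquad \E\delta\delta'=H/M,\qquad \E\eta^4\le2(1+\kappa)/M^2 .
\end{equation}
Until $M$ is fixed, constants do not depend on it. For non-random $v$, let $\varsigma^2=\E\|E_{J^c}v\|^2$ and
\[
F_J(v)=r^{-2}\,\E\omega(E_{J^c}v)+\ind\{m\le4\}\,r^{-1}(1+\varsigma^2)^{-2}.
\]
The measure $\mu_{Z,J}$ depends only on $(\delta,E_J)$, which is independent of $E_{J^c}$. Also $Z_{J^c}v=E_{J^c}v+\theta\one$, where $\theta=v'\delta$ satisfies $\theta^2\le\eta^2h\le\eta^2$. Applying Lemma \ref{lem:scalar}(iii) or (iv) conditionally on $(\delta,E_J,v)$ gives $\E\Phi(Z,H)\ge cI_1-C\,\ind\{m=5\}I_2$, where
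\[
I_1=\E\int\ind\{\eta\le1\}\,h\theta^2F_J(v)\,d\mu_Z,\qquad
I_2=\E\int\frac{h\theta^4}{(1+\theta^2+\|E_{J^c}v\|^2)^2}\,d\mu_Z .
\]

\textit{Step 1: the term $I_1$.} Multiplying $v$ by a factor in $[c,C]$ changes the integrand by a factor in $[c,C]$. By Lemma \ref{lem:ell}(iii), we may replace $\mu_Z$ by $\mu_E$ at the cost of a constant. The new measure is independent of $\delta$. For fixed $v$ and $M\ge4(1+\kappa)$, \eqref{eq:eta} gives
\[
\E\left[(v'\delta)^2\ind\{\eta\le1\}\right]\ge h/M-h\,\E\eta^4\ge h/(2M).
\]
Therefore
\begin{equation}\label{eq:I1}
I_1\ge\frac cM\,\E\int h^2F_J(v)\,d\mu_E .
\end{equation}
By Lemma \ref{lem:ell}(ii), the first part of $F_J$ contributes at least $cr^{-2}\E w^2$ to the last expectation.

\textit{Step 2: Case S.} On the support of $\mu_{Z,J}$ we have $h+\|Z_Jv\|^2=1$ and $E_Jv=Z_Jv-\theta\one$. Thus $h+\|Ev\|^2\le2k(1+\theta^2+\|E_{J^c}v\|^2)$. Since $h\theta^4\le\eta^4h^2$, the integrand of $I_2$ is at most $C\eta^4w^2$. As $r=1$, we obtain
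\[
\E\Phi(Z,H)\ge\left(\frac cM-\frac C{M^2}\right)\E w^2 .
\]
Fix $M$ so large that the bracket is positive. By \eqref{eq:EE} and Lemma \ref{lem:w}(iii), $\E w^2\ge ca^2$. Since $H\succeq\Delta$, this proves (ii) in Case S.

\textit{Step 3: Case N.} By \eqref{eq:I1}, it remains to show that $\E\int h^2(1+\varsigma^2)^{-2}d\mu_E\ge ca^2$. Lemmas \ref{lem:w}(iii) and \ref{lem:ell} give a constant $C_1$ with
\[
\E\int h^2\,\ind\{\|E_{J^c}v\|^2\le C_1/a\}\,d\mu_E\ge\frac1{2k^2}.
\]
Given $(E_J,v)$, some coordinate of $E_{J^c}v$ is normal with variance at least $\varsigma^2/m$. The indicated event therefore has conditional probability at most $\{mC_1/(a\varsigma^2)\}^{1/2}$. For $C_2$ large, the region $\varsigma^2>C_2/a$ contributes at most $1/(4k^2)$. Hence $\E\int h^2\,\ind\{\varsigma^2\le C_2/a\}\,d\mu_E\ge1/(4k^2)$, which gives the required bound.

(iii) Only $m=3$ needs proof. For a centered normal $\zeta\in\R^3$ with independent coordinates, let $L(x)=\E e^{-x\|\zeta\|^2}=\prod_n(1+2x\sigma_n^2)^{-1/2}$. Then $L(x)\le\min\{1,x^{-3/2}L(1)\}$ for $x\le1$, and $L(x)\le L(1)$ for $x\ge1$. Consequently
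\[
\E(1+\|\zeta\|^2)^{-1}=\int_0^\infty e^{-x}L(x)\,dx\le4L(1)^{2/3}\le C\{\E\omega(\zeta)\}^{2/3}.
\]
Apply this to $\zeta=E_{J^c}v$ given $(E_J,v)$. Lemma \ref{lem:ell}, the inequality $h^2\le h^{4/3}$ and Jensen's inequality yield
\[
\E w\le C\,\E\int h^2q\,d\mu_E\le C\Big(\E\int h^2q^2\,d\mu_E\Big)^{2/3}\le C(\E w^2)^{2/3}.
\]
Since $D=r^8$, H\"older's inequality gives $r^{-4}\sum_l\E w(E_l,H)\le C\big(r^{-2}\sum_l\E w(E_l,H)^2\big)^{2/3}$. This proves (iii). \qed

\medskip
The next lemma uses the following known facts.

\begin{result}\label{res:facts}
(i) A function obtained by integrating a semi-algebraic function over some of its arguments, the integral being absolutely convergent, is definable in the structure $\R_{\mathrm{an},\exp}$ \citep{cm}. This structure is o-minimal \citep{dmm}. If $f(x,\vartheta)$ is definable in an o-minimal structure, the subgraphs of the functions $f(\cdot,\vartheta)$ form a Vapnik--Chervonenkis (VC) class \citep{lask}.

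(ii) Let $W_1,\dots,W_D$ be independent and let $\{f(\cdot,\vartheta)\}$ be a VC-subgraph class with $|f(W_l,\vartheta)|\le F_l$ for all $\vartheta$. Then
\[
\E\sup_\vartheta\Big|\sum_l\{f(W_l,\vartheta)-\E f(W_l,\vartheta)\}\Big|\le C\Big(\sum_l\E F_l^2\Big)^{1/2},
\]
where $C$ depends only on the VC index. This combines Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.7 of \citet{vw}.
\end{result}

Part (i) applies to $\Phi(Z+\one d',H)$ and $\psi(w(Z+\one d',H))$, regarded as functions of $Z$ with parameters $(d,H,r,D)$. Their VC indices are therefore bounded in terms of $k$ alone.

\begin{lemma}\label{lem:max}
Let $W_1,\dots,W_D$ be independent and let $\{f(\cdot,\vartheta)\}$ be a VC-subgraph class with index bounded in terms of $k$. Suppose that, for non-random matrices $H_\vartheta\succ0$,
\[
|f(W_l,\vartheta)|\le U_l\,\psi(w(Z_l,H_\vartheta))^{1/2},
\]
where $U_l$ is independent of the matrix $Z_l$ and $\E U_l^2\le C$. Put $n(H)=\sum_l\E\psi(w(Z_l,H))$. Then
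\[
\E\sup_\vartheta\frac{\left|\sum_l\{f(W_l,\vartheta)-\E f(W_l,\vartheta)\}\right|}{n(H_\vartheta)^{3/4}}\le C .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:max}}

By monotone convergence we may assume that the $H_\vartheta$ are bounded. Note that $n(H)\ge1$. For $j\ge0$, consider those $\vartheta$ with $2^j\le n(H_\vartheta)<2^{j+1}$, and apply Lemma \ref{lem:w}(iv) to the corresponding matrices. By Lemma \ref{lem:w}(i) and \eqref{eq:psi},
\[
f(W_l,\vartheta)^2\le F_l^2:=CU_l^2\sum_{i=1}^k\psi(w(Z_l,H_i))
\]
for all these $\vartheta$, and $\sum_l\E F_l^2\le C\sum_in(H_i)\le C2^j$. By Result \ref{res:facts}(ii), they contribute at most $C2^{j/2}2^{-3j/4}$ to the expectation. Summing over $j$ completes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:level}}

Under $H_0$, $B_l-\one\beta'=E_l$. The rows of these matrices are independent and symmetric, so their joint law is invariant under sign changes. Hence $\hat p(\beta)\le\alpha$ with probability at most $\alpha$. Rejection implies $\hat p(\beta)\le\alpha$. \qed

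\medskip
\noindent\textbf{Proof of Theorem \ref{thm:power} and of the upper bound in Theorem \ref{thm:normal}}

We treat Cases S and N together. Suppose that $\rho\ge Kr$, where $K\ge1$ will be chosen large.

\textit{Step 1: the randomization distribution.} Fix the data and $b$, and let $W_l=Z_l$ be $B_l-\one b'$ with random row signs. The weight $w(Z_l,H)$ does not depend on the signs. By Lemma \ref{lem:Phi}(i) and Lemma \ref{lem:max}, the conditional expectation of $|T^*(b)|$ is at most $C$. Thus $\hat p(b)\le C/T(b)$ whenever $T(b)>0$.

\textit{Step 2: the observed statistic.} For $d=\beta-b$ we have $B_l-\one b'=E_l+\one(u_l+d)'$. Let $S_d$ and $Q_d$ be the sums in the numerator and denominator of \eqref{eq:T} at $H=H_d$, so that $T(b)\ge S_d/Q_d^{3/4}$. Put
\[
x_d=K+r^{-2}\sum_l\E w(E_l,H_d)^2,\qquad n(H)=\sum_l\E\psi(w(E_l,H)).
\]
Lemma \ref{lem:Phi} gives $\E S_d\ge cx_d$ and $n(H_d)\le Cx_d$.

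Let $U_l=(1+\sqrt p\,\eta_l)^2$, with $\eta_l$ as in \eqref{eq:eta}. This variable does not depend on $d$, is independent of $E_l$, and has $\E U_l^2\le C$. By Lemma \ref{lem:w}(ii) and \eqref{eq:psi}, the $l$th term of $Q_d$ is at most $U_l^2\psi(w(E_l,H_d))$. Hence $\E Q_d\le Cx_d$. That term is also at most $3$. Together with Lemma \ref{lem:Phi}(i), this shows that the $l$th terms of both $S_d$ and $Q_d$ are bounded in absolute value by $CU_l\,\psi(w(E_l,H_d))^{1/2}$.

Apply Lemma \ref{lem:max} to both sums, with $\vartheta=d$. It gives a random variable $\Xi$ with $\E\Xi\le C$ such that
\[
S_d\ge cx_d-\Xi\,x_d^{3/4},\qquad Q_d\le Cx_d+\Xi\,x_d^{3/4}\qquad\text{for all } d\in\R^k .
\]
With probability at least $1-\gamma$, $\Xi\le C/\gamma$. Since $x_d\ge K$, on this event $T(b)\ge cK^{1/4}$ for every $b$, once $K$ is large. By Step 1, $\sup_b\hat p(b)\le CK^{-1/4}$. This is at most $\alpha$ for a value of $K$ depending only on $(k,\kappa,\alpha,\gamma)$. \qed

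\medskip
\noindent\textbf{Proof of Result \ref{res:known}}

(i) Let $p=k+4$. For each $l$, draw independent $\xi_1,\dots,\xi_p\sim N(0,pV_l)$, with mean $\bar\xi$. Given $u_l$, the vectors $\tilde\beta_l+\xi_i-\bar\xi$ are independent $N(\beta+u_l,pV_l)$. They form $p$ artificial cluster estimates whose average is $\tilde\beta_l$. Theorems \ref{thm:level} and \ref{thm:power} apply to them with the same $\rho$.

(ii) The averages $\tilde\beta_l$ are sufficient. Let $x_{li}$ be the eigenvalues of $V_l^{-1}\Delta$, all of which are below one. The Kullback--Leibler divergence of the alternative from the null with the same $\beta$ is
\[
\tfrac12\sum_{l,i}\{x_{li}-\log(1+x_{li})\}\le\tfrac14\sum_{l,i}x_{li}^2\le k\rho/4 .
\]
Pinsker's inequality completes the proof. \qed

\begin{lemma}\label{lem:mix}
Let $m\le4$ and $1\le\sigma_0\le\sigma_1\le\dots\le\sigma_L$. Let $n_j>0$ with $\sum_jn_j=D$, and let $a\in\R^m$ satisfy $\|a\|^2\le1/4$. Denote by $f$ and $\tilde f$ the densities of the mixtures, with weights $n_j/D$, of $N(0,\sigma_j^2I_m)$ and of $N(0,\sigma_j^2I_m+aa')$. Then
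\[
D\int\frac{(\tilde f-f)^2}{f}\le C\sum_{i\le j}\frac{n_in_j}{\sigma_i^2\,\sigma_j^{m+2}R_j},\qquad R_j=\sum_{t\ge j}n_t\sigma_t^{-m}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:mix}}

Let $g_j$ be the difference between the $j$th component densities. It equals $\frac12\int_0^1(a'\nabla)^2\varphi_t\,dt$, where $\varphi_t$ is the $N(0,\sigma_j^2I+taa')$ density. This covariance lies between $\sigma_j^2I$ and $\frac54\sigma_j^2I$. Hence, for every $j$,
\[
|g_j(z)|\le C\sigma_j^{-m-2}e^{-\|z\|^2/(3\sigma_j^2)},\qquad Df(z)\ge cR_je^{-\|z\|^2/(2\sigma_j^2)} .
\]
For $i\le j$ it follows that
\[
\int\frac{|g_ig_j|}{Df}\le\frac{C}{(\sigma_i\sigma_j)^{m+2}R_j}\int e^{-\|z\|^2/(6\sigma_i^2)}\,dz\le\frac{C}{\sigma_i^2\,\sigma_j^{m+2}R_j}.
\]
The left side of the asserted inequality equals $\int(\sum_jn_jg_j)^2/(Df)$. Expanding the square gives the result. \qed

\medskip
\noindent\textbf{Proof of the lower bounds in Theorem \ref{thm:normal}}

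Take $\beta=0$. Any choice of laws for the $e_g$ can be realized by letting $\epsilon_g$ be $X_ge_g$ plus an independent standard normal vector in the orthogonal complement of the columns of $X_g$. The residuals then carry no information, so it suffices to consider tests based on the $\hat\beta_g$. For $P\ge k+4$, the lower bound now follows from Result \ref{res:known}(ii).

In the other cases we construct a mixture of null distributions and a mixture of alternatives. If their total variation distance is $\tau_1$, and the second gives probability $\tau_2$ to $\{\rho<t\}$, then the infimum of the power of a level-$\alpha$ test over $\{\rho\ge t\}$ is at most $\alpha+\tau_1+\tau_2$.

\textit{Step 1: reduction to $m$ dimensions.} Let $m=P-k+1\in\{2,3,4\}$. Independently for each superblock, draw $\nu\sim N(0,\tau^2I_{k-1})$, and draw $\sigma$ equal to $\sigma_j$ with probability $n_j/D$. Given these parameters, let
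\begin{equation}\label{eq:constr}
e_g=\begin{pmatrix}x_g\\ \nu'x_g+\sigma\xi_g\end{pmatrix},
\end{equation}
where $x_g\sim N(0,I_{k-1})$ and $\xi_g\sim N(0,1)$ are independent. These errors are normal, with a positive definite covariance that is constant within the superblock. We use the same prior under both hypotheses. Under $H_1$, take $\Delta=\operatorname{diag}\{\eta I_{k-1},1/(4P)\}$.

The vector $v=(-\nu',1)'$ has $v'V_lv=\sigma^2/P$ and $v'\Delta v\ge1/(4P)$. Each superblock therefore contributes at least $\sigma^{-4}/16$ to $\rho$. The variables $\sigma^{-4}$ are independent and lie in $[0,1]$. By Chebyshev's inequality,
\begin{equation}\label{eq:rholow}
\rho\ge\frac{\Lambda}{32}\quad\text{with probability at least }1-\frac4\Lambda,\qquad\text{where }\Lambda=\sum_jn_j\sigma_j^{-4}.
\end{equation}

The mixture of alternatives is continuous in total variation as $\eta\downarrow0$. We may therefore compute the distance at $\eta=0$ and choose $\eta>0$ last. At $\eta=0$ a superblock reveals the $P\times(k-1)$ matrix $A$ with rows $x_g'$ and the vector $y=A\nu+u\one+\sigma\xi$. Here $u$ is the last coordinate of $u_l$.

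Let the columns of $O$ be an orthonormal basis of the orthogonal complement of the columns of $A$. The data are equivalent to $A$, $z=O'y$ and $(A'A)^{-1}A'y$. The last of these is $\nu$ plus a vector that does not involve $\nu$. As $\tau\to\infty$, replacing it by $\nu$ changes the joint law by $o(1)$ in total variation. Given $A$, the vector $z$ has density $f$ under $H_0$ and $\tilde f$ under $H_1$, as in Lemma \ref{lem:mix}, with $a=O'\one/\sqrt{4P}$.

Consequently, if the sum in Lemma \ref{lem:mix} is at most $C\varepsilon$, the chi-square divergence between the reduced samples is at most $(1+C\varepsilon/D)^D-1$. For small $\varepsilon$, large $\tau$ and small $\eta$, we obtain $\tau_1\le C\sqrt\varepsilon$.

\textit{Step 2: $m=2,3$.} Let $0<\varepsilon<1/2$ and take
\[
\sigma_0=1,\qquad n_0=\varepsilon D^{(4-m)/8},\qquad \sigma_1=(D/\varepsilon)^{1/4},\qquad n_1=D-n_0\ge D/2 .
\]
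The three terms of the sum are bounded by $n_0^2\sigma_1^m/n_1\le2\varepsilon$, by $n_0\sigma_1^{-2}\le\varepsilon$, and by $n_1\sigma_1^{-4}\le\varepsilon$. Also $\Lambda\ge n_0=\varepsilon r$.

\textit{Step 3: $m=4$.} Let $L=\lfloor\frac18\log_2D\rfloor$. For $0\le j<L$ take
\[
\sigma_j=2^j,\qquad n_j=\varepsilon\,16^j\,\frac{L-j}{L}.
\]
These $n_j$ sum to at most $\sqrt D$. Place the remaining mass at a value $\sigma_L$ so large that the terms with $j=L$, which equal $n_i\sigma_i^{-2}\sigma_L^{-2}$, total at most $\varepsilon$. For $j<L$ we have $R_j\ge\varepsilon(L-j)^2/(2L)$. The other terms therefore total at most
\[
\sum_{i\le j<L}\frac{2\varepsilon}{L}\,4^{i-j}\,\frac{L-i}{L-j}\le\frac{2\varepsilon}L\sum_{j<L}\sum_{i\le j}4^{i-j}(1+j-i)\le C\varepsilon .
\]
Here $\Lambda=R_0\ge\varepsilon L/2\ge c\varepsilon r$.

In Steps 2 and 3, fix $\varepsilon$ so that $\tau_1<(1-\alpha-\gamma)/2$. For large $D$, \eqref{eq:rholow} gives $\tau_2<(1-\alpha-\gamma)/2$ at $t=\Lambda/32$. This proves the lower bound in (i).

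\textit{Step 4: $P\le k$.} Use \eqref{eq:constr}, but multiply $x_g$ by $s>0$ in the last cluster of each superblock. Under $H_0$ take $\sigma^2=2$. Under $H_1$ take $\sigma^2=1$ and $\Delta=\operatorname{diag}\{\eta I_{k-1},1\}$. The vector $v=(-\nu',1)'$ shows that $\rho=D$.

At $\eta=0$ the unscaled $x_g$ are observed. Let $s\to0$ and then $\tau\to\infty$. The last coordinate of the last estimate becomes $N(0,2)$ under both hypotheses. The other $P-1\le k-1$ vectors $x_g$ are almost surely linearly independent. Given them, the terms $\nu'x_g$ form a non-degenerate normal vector of scale $\tau$, so the additions $u+\sigma\xi_g$ to those terms can be deleted at a cost of $o(1)$ in total variation. Choosing $\tau$, then $s$, then $\eta$ makes $\tau_1$ arbitrarily small. This proves (ii). \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:moment}}

(i) In superblock $l$, let $n_l=\lfloor P_l/4\rfloor$. Form $n_l$ differences $\zeta_i=\hat\beta_g-\hat\beta_{g_1}$ from disjoint pairs of clusters, and put $\hat V_l=n_l^{-2}\sum_i\zeta_i\zeta_i'$. Let $y_{l1}$ and $y_{l2}$ be the averages of the estimates in two further disjoint sets of $n_l$ clusters. Write $y_{lj}=\beta+u_l+\bar e_{lj}$. Then $\hat V_l$, $u_l$, $\bar e_{l1}$ and $\bar e_{l2}$ are independent. Assumption \ref{a:mom} gives $\E\hat V_l\preceq CV_l$ and $\operatorname{Var}(\bar e_{lj})\preceq CV_l$.

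The vectors $(P_lV_l)^{-1/2}\zeta_i$ have covariance at least $cI$ and bounded fourth moments. Setting them to zero when their norm exceeds a large constant leaves their second-moment matrices at least $cI/2$. We use the matrix Chernoff bound \citep[Theorem 1.1]{tropp}. It states that if independent positive semi-definite $k\times k$ matrices have norm at most $R$, and the mean of their sum has smallest eigenvalue $\lambda$, then the sum has smallest eigenvalue at least $\lambda/2$ except with probability $ke^{-\lambda/(8R)}$. Hence the event
\[
\mathcal A=\{\hat V_l\succeq cV_l\text{ for all }l\}
\]
fails with probability at most $Dke^{-cP}$. This is below $\min\{\alpha,\gamma\}/3$ when $P$ is a large enough multiple of $\log D$.

Put $w_l(H)=w(\hat V_l^{1/2},H)$ and $n(H)=1+\sum_lw_l(H)^2$. Define
\[
f_l(b,H)=(y_{l1}-b)'(H+\hat V_l)^{-1}H(H+\hat V_l)^{-1}(y_{l2}-b),\qquad
T_1(b)=\sup_{H\succ0}\frac{\sum_lf_l(b,H)}{n(H)^{3/4}} .
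\]
The function $f_l$ is rational in its data and parameters, and
\[
|f_l(b,H)|\le w_l(H)\prod_{j=1}^2\left\|(H+\hat V_l)^{-1/2}(y_{lj}-b)\right\|.
\]
Condition on values of the $\hat V_l$ in $\mathcal A$. We apply Lemma \ref{lem:max} with $\psi(x)=x^2+D^{-1}$ and $Z_l=\hat V_l^{1/2}$.

Under $H_0$, $f_l(\beta,H)$ has mean zero, and the product above is at most $C\prod_j\|V_l^{-1/2}\bar e_{lj}\|$. Thus the conditional mean of $|T_1(\beta)|$ is at most a constant $C_0$. The test that rejects when $\inf_bT_1(b)>2C_0/\alpha$ has level at most $\alpha$.

Under $H_1$, take $d=\beta-b$ and $H=\Delta+dd'$. The conditional mean of $f_l(b,H)$ is $\operatorname{tr}[\{(H+\hat V_l)^{-1}H\}^2]\ge w_l(H)^2$. The product above is at most
\[
U_l=\prod_{j=1}^2\left\{C\|V_l^{-1/2}\bar e_{lj}\|+(1+u_l'\Delta^{-1}u_l)^{1/2}\right\},
\]
which does not depend on $d$ and has $\E U_l^2\le C$. Since $n(H)\ge n(\Delta)$, Lemma \ref{lem:max} gives
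\[
\inf_bT_1(b)\ge n(\Delta)^{1/4}-1-\Xi,
\]
where $\Xi\ge0$ has conditional mean at most $C$. Unconditionally, $n(\Delta)-1$ is a sum of independent variables in $[0,1]$, and its mean is at least $c\rho$ by Lemma \ref{lem:w}(iii). It exceeds $c\rho/2$ except with probability $C/\rho$. For large $\rho$, Markov's inequality for $\Xi$ now gives power at least $1-\gamma$.

(ii) We use the mixture argument from the proof of Theorem \ref{thm:normal}, with $\beta=0$. For $\theta\in\R^k$ and $\eta>0$, let
\[
F_\theta=\tfrac12N(\theta,\eta^2I)+\tfrac12N(-\theta,I).
\]
This law has mean zero. The fourth moment of a normal variable is at most three times the square of its second moment, so $F_\theta$ satisfies the moment bound in Assumption \ref{a:mom} with constant $6$.

Under $H_0$, draw parameters $\theta_l\sim N(0,\eta^2I)$ and let the $e_g$ in superblock $l$ be independent with law $F_{\theta_l}$. Under $H_1$, let $u_l\sim N(0,\eta^2I)$. With probability $1-\pi$, all errors in a superblock have law $F_0$. With probability $\pi$, they all have law $N(0,\eta^2I)$, and the superblock then contributes one to $\rho$.

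Label each cluster according to whether its error comes from a component with variance $\eta^2I$ or $I$. Reveal the labels, and reveal $\theta_l$ under $H_0$ and $u_l$ under $H_1$. Given a common revealed value $\theta$ and common labels, the two samples differ only in that $N(-\theta,I)$ is replaced by $N(\theta,I)$. The resulting contribution to the total variation distance vanishes as $\eta\to0$.

It remains to compare the labels. Under $H_0$, the label vector of a superblock is uniform on $2^P$ points. Under $H_1$, this uniform law is mixed with a point mass of weight $\pi$. The chi-square divergence is at most $\pi^22^P$. Taking $\pi=\{\varepsilon/(D2^P)\}^{1/2}$ and $\eta$ small gives $\tau_1\le C\sqrt\varepsilon$. The signal is at least a binomial variable with mean $D\pi=\sqrt{\varepsilon D2^{-P}}$, so $\tau_2\le4/(D\pi)$ at $t=D\pi/2$. Choosing $\varepsilon$ small and then $D2^{-P}$ large completes the proof. \qed

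\end{document}
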